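# Transmission Zeros and Feasible Redesign of Control Barrier Functions in Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** When several limits act through one input direction, a safety filter built from high-order control barrier functions (HOCBFs) can be infeasible on part of its admissible set for every choice of gains. We ask which of these conflicts survive when integrators may be added at the input and all gains retuned. We consider controllable linear systems with two-sided limits around the origin, linear gains shared by the two sides, and input-space normals forming independent parallel families. A single design that is feasible for all limits exists if and only if any two outputs in a family differ by a scalar transfer function with no zero or pole in the closed right half-plane, except possibly a simple one at the origin. Such a design can require a number of integrators exponential in the inverse damping ratio. For single-input systems with prescribed limits, redesign succeeds if the outputs that first reach a limit in steady state are minimum phase after zeros common to all outputs are cancelled. Barring ties, it fails if one of them retains a positive real zero.

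## I. Introduction

An HOCBF safety filter replaces each limit by a chain of differential inequalities and enforces the last one through the input [2], [3]. It is safe on the set defined by the earlier inequalities, provided that the last inequalities are compatible there. Mousavi, Cohen, Mestres, and Ames [1] test this compatibility exactly for linear systems whose constraints form parallel families. With the lower-order gains fixed, they select final gains by linear programming and identify obstructions that no final gain removes. They leave these obstructions to redesign. This paper asks when a redesign exists.

Compatibility is known for box limits on outputs with a vector relative degree [4], [5], and suitable parameters have been constructed for integrator chains with input limits [6]. Control-sharing conditions appear in [7]. For given gains, [8] characterizes the linear feedbacks that satisfy the HOCBF inequalities on the entire state space. The closest recent work is that of Yoon, Hussain, and Annaswamy [9], who give an exact test for given gains on minimum-phase plants of relative degree one with integral action. They show that feasibility on the whole barrier set fails for observable loops of high order. They recover it on a subset, widening the input limits if necessary. Here we characterize existence over all gains and all numbers of integrators, for plants of any order and without widening any limit.

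The role of constraint zeros in constrained stabilization is classical [10], and their effect on the stability of safety filters is studied in [11], [12]. Input integrators are used for barrier design in [13]. Our construction draws on polynomial multiples with one sign change [14] and on triangular phase-type representations [15]. The additional difficulty is that one polynomial multiple must serve several outputs, although only real gains are available to compensate for their complex zeros.

Under the assumptions of Section II, the contributions are:

- A necessary and sufficient zero condition for the existence of one design that is feasible for all limits (Theorem 4), with an exponential lower bound on its order for a family of six-state plants (Theorem 5).
- For one input and prescribed limits, a criterion involving the outputs that bind in steady state (Theorem 6). It is exact when there are no ties and the unshared closed right-half-plane zeros of those outputs are real.
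- A proof that, whenever redesign is possible, the admissible set can be made to cover any compact set of strictly recoverable plant states (Proposition 10).

## II. Problem Formulation

**Notation.** We write $D=d/dt$. A nonzero real polynomial is *Hurwitz* if all its roots have negative real part. Nonzero constants are Hurwitz.

Consider a controllable system with scalar constrained outputs,
$$
\dot x=Ax+Bu,\qquad y_i=C_ix+J_iu\in\mathcal Y_i:=[\underline y_i,\overline y_i],\qquad i=1,\dots,p,
$$
where $x\in\mathbb R^n$, $u\in\mathbb R^m$, and $-\infty<\underline y_i<0<\overline y_i<\infty$. The limits are *symmetric* if $\mathcal Y_i=[-L_i,L_i]$. Actuator limits are included as outputs with $C_i=0$.

Assume that each row $G_i(s)=C_i(sI-A)^{-1}B+J_i$ is nonzero. Its relative degree $r_i\ge0$ and input-space normal $\ell_i\ne0$ are defined by $\ell_i^\top=\lim_{s\to\infty}s^{r_i}G_i(s)$. As in [1], we assume that the outputs split into *parallel families*: normals within a family are parallel, and the family directions are linearly independent. This is automatic for $m=1$.

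Adding $d\ge0$ integrators to every input gives a controllable system with state $\xi=(x,u,\dots,u^{(d-1)})$ and input $v=u^{(d)}$. Output $i$ then has relative degree $R_i=r_i+d$ and the same normal. The integrators belong to the controller, so $v$ has no additional limit.

For a list $\alpha=(\alpha_1,\dots,\alpha_R)$ of positive gains, let
$$
\pi_k(s):=\prod_{l=1}^k(1+s/\alpha_l),\qquad 0\le k\le R.
$$
A *design* consists of $d$ and a list of $R_i$ gains for each output, with polynomials $\pi_{i,k}$. Put $w_{i,k}:=\pi_{i,k}(D)y_i$. This is a linear function of $\xi$ for $k<R_i$, and of $(\xi,v)$ for $k=R_i$.

The usual HOCBF functions are positive multiples of $w_{i,k}-\underline y_i$ and $\overline y_i-w_{i,k}$. Hence the admissible set is
$$
\mathcal S=\{\xi: w_{i,k}(\xi)\in\mathcal Y_i\ \text{for all } i \text{ and } k<R_i\},
$$
and the final constraints are
$$
w_{i,R_i}(\xi,v)\in\mathcal Y_i,\qquad i=1,\dots,p. \tag{1}
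$$
A design is *valid* if (1) has a solution $v$ for every $\xi\in\mathcal S$. This is the inclusion $\mathcal S\subseteq\mathcal X_{\rm feas}$ of [1] for the extended system.

For a valid design, saturating a globally Lipschitz nominal input along each family direction gives a globally Lipschitz solution of (1) on $\mathcal S$. By Nagumo's theorem, trajectories starting in $\mathcal S$ then respect the limits forever, as in [1, Thm. 6, Cor. 7].

**Problem 1.** Determine when one design is valid for all limits, and when a valid design exists for prescribed limits.

Raising the relative degree can remove a conflict, as the next example shows.

**Example 1.** Let $\ddot y+\dot y+y=u$, with $|y|\le L_y$ and $|u|\le L_u$. For $d=0$ and any gains $(\alpha_1,\alpha_2)$, we have $u=c_0w_{y,0}+c_1w_{y,1}+c_2w_{y,2}$, where
$$
c_0+c_1+c_2=1,\qquad c_2>0,\qquad c_0=\alpha_1^2-\alpha_1+1\ge3/4.
$$
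At the admissible state $w_{y,0}=L_y$, $w_{y,1}=-L_y$, the constraint $w_{y,2}\ge-L_y$ forces $u\ge(2c_0-1)L_y\ge L_y/2$. Thus no gains are valid if $L_u<L_y/2$.

Now take $d=1$, with gains $(1,1,1)$ for $y$ and gain $2$ for $u$. The identity $(s+1)^3+1=(s+2)(s^2+s+1)$ gives $w_{y,3}+y=2w_{u,1}$. The input $v=-2u$ yields $w_{u,1}=0$ and $w_{y,3}=-y$. This design is valid for all $L_y,L_u>0$.

## III. Designs Valid for All Limits

We first give an obstruction and a polynomial construction. We then show that they match, and bound the number of integrators from below.

### A. An Obstruction and a Common Multiple

At a given state, write $M_i:=\max_{k<R_i}|w_{i,k}|$, with $M_i=0$ if $R_i=0$.

**Lemma 1.** *Let $i\ne j$, and let $\ell_i$ be a positive multiple of $\ell_j$. If $w_{i,R_i}>M_i$ and $w_{j,R_j}\le-M_j$ at some $(\xi,v)$, then the design is invalid for some symmetric limits.*

*Proof.* Take $L_i=M_i+\epsilon$, $L_j=M_j+\epsilon$, and all other limits large, so that $\xi\in\mathcal S$. A change of $v$ changes $w_{i,R_i}$ and $w_{j,R_j}$ by $t$ and $ct$, for a fixed $c>0$. The constraints (1) require $t\le M_i-w_{i,R_i}+\epsilon$ and $ct\ge-\epsilon$. These conflict for small $\epsilon>0$. ∎

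Call a polynomial $P$ *averaging* for a list of $R$ gains if
$$
P=c\Big(\pi_R-\sum_{k<R}\theta_k\pi_k\Big),\qquad c\ne0,\quad \theta_k\ge0,\quad\sum_k\theta_k\le1 .
$$
Suppose that $P$ is averaging for the list of output $i$, and that $v$ is chosen so that $P(D)y_i=0$. Then $w_{i,R_i}$ is a convex combination of $0$ and the earlier $w_{i,k}$. The final constraint of output $i$ therefore holds on $\mathcal S$, whatever the limits are.

To arrange this for several outputs at once, we imitate complex zeros by real gains. For $\rho>1$, let $\mathcal W_\rho$ be the Banach algebra of real power series with finite norm $\|\sum e_kz^k\|=\sum|e_k|\rho^k$.

**Lemma 2.** *Let $U$ be a real polynomial with $U(0)=1$ and no root in $|z|\le\rho$. Then $U$ is a limit in $\mathcal W_\rho$ of ratios $X/Y$, where $X$ and $Y$ are finite products of factors $1-az$ with $0\le a\le1/(2\rho)$.*

*Proof.* Let $\mathcal G\subset\mathcal W_\rho$ be the closed additive group generated by the series $\log(1-az)$ for these $a$. This series depends analytically on $a$. For fixed $k\ge1$ and $h\downarrow0$, its $k$th difference therefore satisfies
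$$
\sum_{l=0}^k(-1)^{k-l}\binom kl\log(1-lhz)=-(k-1)!\,h^kz^k+O(h^{k+1})
$$
in norm. Multiplying by an integer nearest to $-t/((k-1)!\,h^k)$ and letting $h\to0$ shows that $tz^k\in\mathcal G$ for every real $t$. Thus $\mathcal G$ contains every element of $\mathcal W_\rho$ with zero constant term, including $\log U$. Exponentiation proves the claim. ∎

**Lemma 3 (Common averaging multiple).** *Let each of finitely many polynomials $n_i$ be Hurwitz or $s$ times a Hurwitz polynomial. There exist $\beta>0$, gain lists $\alpha^{(i)}$, and a common multiple $Q$ of the $n_i$ such that, for all large $N$,*
$$
(1+s/\beta)^NQ/n_i
$$
*is averaging for the list $\alpha^{(i)}$ followed by $N$ copies of $\beta$. Moreover, all gains are at most $\beta$, and every nonzero root $\lambda$ of every $n_i$ satisfies $|1+\lambda/\beta|<1$.*

*Proof.* Choose $\beta$ large enough for the last assertion and rescale $s$ so that $\beta=1$. Take the $n_i$ monic, and put $z=1/(s+1)$.

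*Step 1: choice of gains.* Let $\tilde n_i$ be the Hurwitz factor of $n_i$, of degree $\nu_i$. Then $U_i(z):=\tilde n_i(s)/(s+1)^{\nu_i}$ is a polynomial in $z$ with $U_i(0)=1$. Fix $\rho>1$ such that no $U_i$ vanishes in $|z|\le\rho$, and then $\epsilon>0$ with $1-3\epsilon\ge1/\rho$.

Approximate $U_i$ by $X_i/Y_i$ using Lemma 2, and approximate $1/\prod_jU_j$ by a Taylor polynomial $F$. With sufficient accuracy,
$$
E_i:=\frac{X_i}{Y_iU_i}\,F\prod_jU_j\quad\text{satisfies}\quad E_i(0)=1,\quad \|E_i-1\|<\frac{\epsilon}{1+\rho}.
$$
Put $X=\prod_jX_j$. For a sufficiently large integer $\kappa$, the following are monic polynomials in $s$, and every $n_i$ divides the first:
$$
Q:=s(s+2\epsilon)(s+1)^\kappa XF\prod_jU_j,
$$
$$
\phi_i:=(s+1)^{\kappa-\nu_i}\,Y_i\frac X{X_i}\cdot
\begin{cases}(s+\epsilon)(s+2\epsilon),&n_i=\tilde n_i,\\ s+3\epsilon,&n_i=s\tilde n_i.\end{cases}
$$
Since $(s+1)(1-az)=s+1-a$, the roots of $\phi_i$ lie in $[-1,0)$. Let $\alpha^{(i)}$ list their absolute values in nondecreasing order.

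Now fix $i$, drop the index, and write $P=Q/n_i$ and $R=\deg\phi$. The first gain $\alpha_1$ is $\epsilon$ or $3\epsilon$. It is strictly smaller than the others, because $1-1/(2\rho)>3\epsilon$. In both cases,
$$
\frac P\phi=\Big(1-\frac{\epsilon}{s+\alpha_1}\Big)E. \tag{2}
$$

*Step 2: a positive series.* Put $a=1-\alpha_1\ge1/\rho$ and $e(z)=(1-(a+\epsilon)z)(E-1)$. Then $e(0)=0$ and $\|e\|<\epsilon$. By (2),
$$
1-\frac P\phi=\frac{\epsilon z-e(z)}{1-az}=\sum_{k\ge1}f_kz^k,\qquad
\frac{f_k}{a^k}=\frac\epsilon a-\sum_{l\le k}e_la^{-l}\ge\epsilon-\|e\|>0 .
$$
In particular, $f_k/a^k$ converges to some $c>0$.

*Step 3: a finite expansion.* Multiplication by $(s+1)^N\phi$ gives
$$
(s+1)^NP=(s+1)^N\phi-\sum_{k=1}^Nf_k(s+1)^{N-k}\phi-\Gamma_N, \tag{3}
$$
where $\Gamma_N=\phi\sum_{k\ge1}f_{N+k}z^k$. By (3), $\Gamma_N$ is a polynomial. Its degree is less than $R$, since $\Gamma_N/\phi\to0$ as $s\to\infty$. Dominated convergence gives
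$$
a^{-N}\Gamma_N\longrightarrow ca\,\phi/(s+\alpha_1)
$$
for every $s\ge0$, and hence coefficientwise.

The limit is a positive multiple of $\tilde\pi_R$, where $\tilde\pi_k:=\prod_{l=2}^k(1+s/\alpha_l)$. We have $\tilde\pi_1=\pi_0$ and
$$
\tilde\pi_{k+1}=\Big(1-\frac{\alpha_1}{\alpha_{k+1}}\Big)\tilde\pi_k+\frac{\alpha_1}{\alpha_{k+1}}\pi_k .
$$
Thus $\tilde\pi_R$ has strictly positive coordinates in the basis $\pi_0,\dots,\pi_{R-1}$. So does $\Gamma_N$ for all large $N$.

For the lengthened list, $(s+1)^k\phi=\phi(0)\pi_{R+k}$. Therefore (3) reads
$$
(s+1)^NP/\phi(0)=\pi_{R+N}-\sum_{k<R+N}\theta_k\pi_k,\qquad\theta_k>0.
$$
Setting $s=0$ gives $1-\sum\theta_k=P(0)/\phi(0)$. This is nonnegative by (2), since $\alpha_1\ge\epsilon$ and $E(1)>0$. ∎

### B. The Zero Condition

These lemmas settle the first part of Problem 1.

**Theorem 4 (One design for all limits).** *Under the assumptions of Section II, the following are equivalent.*

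*(i) Some design is valid for all symmetric limits.*

*(ii) There are a design and a matrix $K$ such that, for all limits, $v=K\xi$ satisfies (1) throughout $\mathcal S$.*

*(iii) For any $i,j$ in the same family, $G_i=hG_j$ for a scalar rational function $h$ with no zero or pole in $\operatorname{Re}s\ge0$, except possibly a simple one at $s=0$.*

*Proof.* Clearly (ii) implies (i).

*(iii) implies (ii).* In one family, take as reference a row of least order at $s=0$. The ratios of the other rows to it have Hurwitz denominators. Clearing these gives $G_i=n_ig$, where $g$ is a common rational row and the $n_i$ satisfy the hypothesis of Lemma 3. The number $r:=r_i+\deg n_i$ is constant in the family.

Lemma 3 supplies averaging polynomials $P_i=(1+s/\beta)^NQ/n_i$ of degree $r_i+d$, where $d=N+\deg Q-r$. Every large $N$ is allowed, so one $d$ can be used for all families.

The row $P_iG_i$ is the same for all $i$ in a family. By controllability, a linear function of $(\xi,v)$ is determined by its transfer function. Hence the functions $P_i(D)y_i$ coincide within a family. Their coefficient of $v$ is a nonzero multiple of the family direction. These directions are independent, so some $v=K\xi$ makes all these functions vanish. The averaging property gives (1) on $\mathcal S$.

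*(i) implies (iii).* Suppose (iii) fails for $i,j$, and fix any design. Changing the sign of $y_j$ if necessary, assume that $\ell_i$ is a positive multiple of $\ell_j$. By Lemma 1, it suffices to find a trajectory with $y_j\equiv0$ and $w_{i,R_i}(0)>M_i$. This inequality holds for either of the signals
$$
y_i=\operatorname{Re}\frac{e^{\lambda t}}{\pi_{i,R_i}(\lambda)}\quad(\operatorname{Re}\lambda\ge0,\ \lambda\ne0),\qquad y_i=1+t. \tag{4}
$$
For the first, $w_{i,R_i}(0)=1$ and $|\pi_{i,k}(\lambda)|$ increases strictly with $k$. For the second, $w_{i,k}(0)$ is positive and increases strictly with $k$.

Let $\chi(s)=\det(sI-A)$. Every smooth $\vartheta:\mathbb R\to\mathbb R^m$ gives a trajectory
$$
x=\operatorname{adj}(DI-A)B\vartheta,\qquad u=\chi(D)\vartheta,\qquad y_l=(\chi G_l)(D)\vartheta.
$$
If $G_i$ and $G_j$ are independent over $\mathbb R(s)$, then $\chi G_i$ and $\chi G_j$ are independent at some real $\lambda>0$. A suitable $\vartheta=e^{\lambda t}\vartheta_0$ gives $y_j\equiv0$ and the first signal in (4).

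Otherwise, $G_i=(n_i/n_j)G_j$ with $n_i,n_j$ coprime. Choose polynomials with $k_in_i+k_jn_j=1$, and put $g=\chi(k_iG_i+k_jG_j)$. This is a nonzero polynomial row with $\chi G_i=n_ig$ and $\chi G_j=n_jg$. Given any solution $y$ of $n_j(D)y=0$, solve $g(D)\vartheta=k_i(D)y$. The resulting trajectory has $y_j\equiv0$ and $y_i=y$.

After exchanging $i$ and $j$ if necessary, $n_j$ has a nonzero root with $\operatorname{Re}\lambda\ge0$ or a multiple root at $0$. We may therefore take $y$ from (4). ∎

In particular, consider a stable, minimum-phase, single-input single-output plant of any order. It admits one design that is valid for every pair of input and output limits.

### C. The Number of Integrators

Theorem 4 gives no bound on $d$. No bound depending only on the plant dimension is possible.

**Theorem 5.** *For $0<\zeta<1$, consider $(D^2+2\zeta D+1)^3y=u$ with limits on $u$ and $y$. Designs valid for all symmetric limits exist, and each of them satisfies*
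$$
2d+6\ge e^{c/\zeta},
$$
*where $c>0$ is an absolute constant.*

*Proof.* Existence follows from Theorem 4. For such a design, let
$$
H(s):=(s^2+2\zeta s+1)^3\,\pi_{u,d}(s)/\pi_{y,d+6}(s).
$$
Suppose $H(\mathrm i\omega)$ is a negative real number for some $\omega>0$. At $t=0$, the trajectory $y=-\operatorname{Re}(e^{\mathrm i\omega t}/\pi_{y,d+6}(\mathrm i\omega))$ has $w_{y,d+6}=-1<-M_y$ and $w_{u,d}=|H(\mathrm i\omega)|>M_u$. This contradicts Lemma 1. Since $H(0)=1$, the continuous argument of $H(\mathrm i\omega)$ stays in $(-\pi,\pi)$.

Put $\omega=e^\tau$ and $\nu=2d+6$, and let $\tau_l$ be the logarithms of the gains. Then
$$
\arg H=f(\tau)+3\arctan\frac{\sinh\tau}{\zeta},\qquad f(\tau):=\frac{3\pi}2+\sum_{l=1}^\nu\pm\arctan e^{\tau-\tau_l}.
$$
Consequently $|f|<5\pi/2$ and $f(-3\zeta)-f(3\zeta)>6\arctan3-2\pi>1$. Hence $\|f'\|_\infty>1/(6\zeta)$.

On the other hand, $f'=\frac12\sum\pm\operatorname{sech}(\tau-\tau_l)$. Its Fourier transform at frequency $\sigma$ is bounded by $\frac{\nu\pi}2\operatorname{sech}(\pi\sigma/2)\le\nu\pi e^{-|\sigma|}$. Fix a Schwartz function $k$ whose Fourier transform takes values in $[0,1]$ and equals $1$ on $[-1,1]$. With $k_\Omega(\tau)=\Omega k(\Omega\tau)$, Fourier inversion gives
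$$
\|f'\|_\infty\le\|f*k_\Omega'\|_\infty+\|f'-f'*k_\Omega\|_\infty\le\tfrac{5\pi}2\,\Omega\|k'\|_1+\nu e^{-\Omega}.
$$
Taking $\Omega=\log\nu>1$ gives $1/(6\zeta)\le C\log\nu$ with $C$ absolute. ∎

## IV. Designs for Prescribed Limits

When the limits are known, the zero condition can be relaxed. We begin with one input and any number of outputs.

### A. A Steady-State Criterion

Let $m=1$. In controller canonical form, $x$ consists of a scalar $\vartheta$ and its first $n-1$ derivatives, and $y_i=(\chi G_i)(D)\vartheta$ with $\chi(s)=\det(sI-A)$. Let $g$ be the greatest common divisor of the polynomials $\chi G_i$. Put $n_i=\chi G_i/g$ and $\eta=g(D)\vartheta$. By Bézout's identity, there are polynomials $k_i$ such that
$$
y_i=n_i(D)\eta,\qquad \eta=\sum_ik_i(D)y_i. \tag{5}
$$
Every smooth $\eta$ occurs along some trajectory. The relative degree of $\eta$ is $r=r_i+\deg n_i$. The roots of $n_i$ are the zeros of output $i$ that remain after cancelling those common to all outputs.

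Constant values of $\eta$ satisfy the limits exactly on the compact interval
$$
\mathcal E:=\{\eta\in\mathbb R: n_i(0)\eta\in\mathcal Y_i\ \text{for all }i\}.
$$
Output $j$ is *binding* at an endpoint $\bar\eta$ of $\mathcal E$ if $n_j(0)\bar\eta$ is an endpoint of $\mathcal Y_j$. In that case $n_j(0)\ne0$.

**Theorem 6 (Steady-state criterion).** *Let $m=1$ and fix the limits.*

*(i) If $n_j$ is Hurwitz for every binding output $j$, then a valid design exists.*

*(ii) If $j$ is the only output binding at some endpoint of $\mathcal E$, and $n_j$ has a positive real root, then no design is valid.*

*Proof.* (i) Apply Lemma 3 to the binding outputs, and rescale time so that $\beta=1$. Let $0<\delta<1$ and $d=N+1+\deg Q-r$, with $N$ large. Give each binding output $j$ the list consisting of $\delta$, then $\alpha^{(j)}$, then $N$ ones. Give every other output a list of ones. Choose $v$ so that
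$$
(1+D/\delta)(D+1)^NQ(D)\eta=0,
$$
which is possible because this operator has order $r+d$.

Placing $\delta$ first multiplies each $\pi_k$ by $1+s/\delta$ and shifts its index by one. Thus $(1+s/\delta)(s+1)^NQ/n_j$ is averaging. On $\mathcal S$ we obtain $w_{j,k}\in\mathcal Y_j$ for all binding $j$ and all $k\le R_j$.

It remains to check (1) for a nonbinding output $i$. Fix a binding $j$, and put
$$
\phi=\prod_l\big(1+s/\alpha^{(j)}_l\big),\qquad\Delta=(1+s/\delta)\phi\, n_j,\qquad H=(s+1)^{\deg Q-\deg n_i}\frac{n_i}{\phi\, n_j}.
$$
As a function of $z=1/(s+1)$, $H$ is analytic near the closed unit disk and is independent of $\delta$ and $N$. Its value at $z=1$ is $\kappa_j:=n_i(0)/n_j(0)$. Expand
$$
\frac{\delta H}{1-(1-\delta)z}=\sum_{k\ge0}g_kz^k .
$$
Write $H=\kappa_j+(1-z)H_1$, where $H_1$ has absolutely summable coefficients. The absolute values of the coefficients of $(1-z)/(1-(1-\delta)z)$ sum to $2$. Therefore
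$$
\sum_k|g_k-\kappa_j\delta(1-\delta)^k|\le C\delta, \tag{6}
$$
with $C$ independent of $\delta$ and $N$.

Since $(s+1)^{R_i}n_i/\Delta=(s+1)^N\sum_kg_kz^k$, polynomial division gives
$$
w_{i,R_i}=\sum_{k=0}^Ng_k\,w_{j,R_j-k}+\Gamma_N(D)\eta, \tag{7}
$$
where $\Gamma_N$ is the remainder of $(s+1)^{R_i}n_i$ modulo $\Delta$. Every root of $\Delta$ satisfies $|s+1|<1$. Multiplication by $s+1$ on $\mathbb R[s]/(\Delta)$ thus has spectral radius below one, and $\Gamma_N\to0$ as $N\to\infty$ with $\delta$ fixed.

By (5), the derivatives of $\eta$ of order below $\deg\Delta$ are linear combinations of finitely many $w_{l,k}$. For large $N$, these combinations do not depend on $N$ and involve only $k<R_l$. They are therefore bounded on $\mathcal S$ independently of $N$. Hence the last term of (7) tends to zero uniformly on $\mathcal S$.

By (6), (7), and $0\in\mathcal Y_j$, the distance from $w_{i,R_i}$ to $\kappa_j\mathcal Y_j$ is at most $C'\delta+o(1)$, with $C'$ independent of $\delta$ and $N$. This holds for every binding $j$. These intervals have the nonempty intersection $n_i(0)\mathcal E$, so the same bound holds for the distance to that intersection. Because $i$ is nonbinding, $n_i(0)\mathcal E$ lies in the interior of $\mathcal Y_i$. Choosing first $\delta$ small and then $N$ large proves (1) for every $i$.

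(ii) Changing the sign of $y_j$ if necessary, let $n_j(0)\bar\eta=\overline y_j$ at the endpoint in question. Write $n_j=(s-\sigma)\tilde n$ with $\sigma>0$. Since $\deg\tilde n<r$, the quantity $\mu:=\tilde n(D)(\eta-\bar\eta)$ is a function of the state. It satisfies
$$
\dot\mu=\sigma\mu+y_j-\overline y_j .
$$
Choose $\eta_1$ with $\tilde n(D)\eta_1=-e^{\sigma t}$. Along $\eta=\bar\eta+\epsilon\eta_1$ we have $y_j\equiv\overline y_j$. All other outputs are strictly inside their limits at $\bar\eta$. For any design and small $\epsilon>0$, the initial state of this trajectory therefore lies in $\mathcal S$, and it has $\mu=-\epsilon$.

If the design were valid, some trajectory from that state would respect all limits forever. It would satisfy $\mu(t)\le-\epsilon e^{\sigma t}$. By (5), however, $\mu$ is a constant plus a finite linear combination of distributional derivatives of the bounded signals $y_i$. Its convolution with a nonzero, nonnegative, smooth, compactly supported function is then bounded for large $t$, a contradiction. ∎

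Part (ii) extends the scalar example in [9, Prop. 5] and uses the unstable-zero mechanism familiar from [10], [12]. Part (i) places no condition on the zeros of nonbinding outputs.

**Corollary 7.** *Let $m=1$ and fix the limits.*

*(i) Suppose that exactly one output binds at each endpoint of $\mathcal E$, and that the corresponding $n_j$ have no nonreal root in $\operatorname{Re}s\ge0$. Then a valid design exists if and only if these $n_j$ are Hurwitz.*

*(ii) For any $0<\epsilon<1$, a valid design exists after adding the single limit $\eta\in(1-\epsilon)\mathcal E$.*

*Proof.* Part (i) follows from Theorem 6 and $n_j(0)\ne0$. In (ii), $\eta$ is the only binding output, and its polynomial is $1$. ∎

### B. Nonreal Zeros and Several Inputs

Outside the scope of Theorem 6 we give two obstructions, but no exact criterion.

**Proposition 8.** *Let $m=1$ and $p=2$, with symmetric limits. Suppose $n_1(\lambda)=0$ for $\lambda=\sigma+\mathrm i\omega$ with $\sigma,\omega>0$. No design is valid if*
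$$
|n_2(0)|\,L_1<\tanh\Big(\frac{\pi\sigma}{2\omega}\Big)|n_1(0)|\,L_2 .
$$

*Proof.* Change signs so that both normals are positive. Put $\theta=n_2(0)L_1/(n_1(0)L_2)$ and $b=e^{-\pi\sigma/\omega}$, so that $|\theta|<(1-b)/(1+b)$. Since $n_2(\lambda)\ne0$, for any $\Lambda>0$ there is a trajectory with
$$
y_1\equiv L_1,\qquad y_2=\theta L_2-\Lambda\operatorname{Re}\frac{(1+\mathrm i\sigma/\omega)e^{\lambda t}}{\pi_{2,R_2}(\lambda)} .
$$
For $k<R_2$, the ratio $\pi_{2,k}/\pi_{2,R_2}$ is the Laplace transform of a probability density, namely a convolution of exponential densities. Hence $w_{2,k}(0)=\theta L_2-\Lambda\psi_k$, where $\psi_k$ is the mean of $e^{-\sigma t}(\cos\omega t+\frac\sigma\omega\sin\omega t)$ under that density. The extrema of this function are $(-b)^l$ for $l\ge0$, so $-b\le\psi_k<1$.

Take $\Lambda$ slightly above $(1+\theta)L_2$. Since $\theta+(1+\theta)b<1$, the initial state lies in $\mathcal S$. However, $w_{2,R_2}=\theta L_2-\Lambda<-L_2$. Output 2 requires a larger $v$, which $w_{1,R_1}=L_1$ forbids. ∎

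**Proposition 9.** *Let $m$ be arbitrary, and let $\ell_i$ be a positive multiple of $\ell_j$. Suppose that $(y_i,y_j)$ takes every value in $\mathbb R^2$ on the equilibria of the plant. If some equilibrium has $y_i=\overline y_i$, $y_j=\underline y_j$, and all other outputs strictly inside their limits, then no design is valid.*

*Proof.* Choose an equilibrium $(x_1,u_1)$ with $(y_i,y_j)=(1,-1)$. By controllability, $Ax_0+Bu_0=x_1$ has a solution, and $(x_0+tx_1,u_0+tu_1)$ is then a trajectory. Along it, $w_{i,k}(0)$ increases strictly with $k$ and $w_{j,k}(0)$ decreases strictly.

Add an equilibrium so that $w_{i,k}(0)$ is positive exactly for $k=R_i$ and $w_{j,k}(0)$ is negative exactly for $k=R_j$. Add a small positive multiple of the resulting trajectory to the equilibrium in the statement. The initial state lies in $\mathcal S$, but the two final constraints require opposite changes of $\ell_i^\top v$. ∎

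## V. Size of the Admissible Set

The small gains used above can make $\mathcal S$ thin. Further integrators remove this conservatism. The argument adapts the classical construction of invariant sets from Euler approximations [16].

Call a plant state *strictly recoverable* if it starts a smooth trajectory $(x,u)$ that vanishes after a finite time and keeps every output strictly inside its limits.

**Proposition 10.** *Suppose a valid design exists for given limits. For every compact set $\mathcal K$ of strictly recoverable states, there is a valid design whose admissible set, projected onto $x$, contains $\mathcal K$. The new design is valid for all limits for which the original one is.*

*Proof.* Write the original extended system as $\dot\xi=\mathcal A\xi+\mathcal Bv$. Add $N$ integrators and place $N$ copies of a gain $\gamma$ at the start of every list. Put $\xi_k=(1+D/\gamma)^k\xi$ and $v_k=(1+D/\gamma)^kv$. Then $(\xi_0,v_0,\dots,v_{N-1})$ are coordinates for the new state, $v_N$ can be assigned freely, and
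$$
\xi_{k+1}=\xi_k+(\mathcal A\xi_k+\mathcal Bv_k)/\gamma .
$$
The new admissible set is
$$
\{\,y_i(\xi_k,v_k)\in\mathcal Y_i\ \text{for all } i \text{ and } k<N,\quad \xi_N\in\mathcal S\,\}. \tag{8}
$$
The new final constraints are (1) evaluated at $(\xi_N,v_N)$. Thus validity is preserved.

The strictly recoverable set is convex, and it is open by controllability. Hence $\mathcal K$ lies in the convex hull of finitely many of its points. Choose their trajectories and a common time $T>0$ after which all vanish.

For each trajectory, take $\gamma=N/T$, $\xi_0=\xi(0)$, and $v_k=v(k/\gamma)$. Euler's method converges uniformly on $[0,T]$, the limits hold with a positive margin there, and $\mathcal S$ is a neighborhood of $0$. Thus (8) holds for large $N$. The projection of (8) is convex, so it contains $\mathcal K$. ∎

For a given $x\in\mathcal K$, admissible initial values of the integrators are found by a linear program.

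## VI. Examples

### A. Double Integrator and Inverted Pendulum

Let $\ddot y=\kappa y+u$ with symmetric limits on $y$ and $u$, so that $n_y=1$ and $n_u=s^2-\kappa$. For $\kappa=0$, the double zero rules out a design valid for all limits. Only $y$ binds, however, so each prescribed pair of limits admits a valid design. For $\kappa=1$, Theorem 6 gives a valid design if $L_y<L_u$ and excludes one if $L_u<L_y$.

### B. Unstable Oscillator

Let $\ddot y-\dot y+7y=u$ with symmetric limits. The input binds when $L_u<7L_y$, and its zeros are $(1\pm\mathrm i\sqrt{27})/2$. Since $7\tanh(\pi/(2\sqrt{27}))>2$, Proposition 8 excludes every design when $L_u\le2L_y$.

Now take $d=1$, with gains $(1,1,1)$ for $y$ and gain $4$ for $u$. The identity $(s+1)^3+27=(s+4)(s^2-s+7)$ gives $w_{y,3}+27y=4w_{u,1}$. Choosing $w_{y,3}=-y$ yields $w_{u,1}=6.5y$, so this design is valid when $L_u\ge6.5L_y$.

Both outcomes thus occur with the same binding output. The restriction on nonreal roots in Corollary 7(i) cannot be dropped.

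## VII. Conclusion

For independent parallel families, the zeros decide whether input integrators and linear gains can make an HOCBF filter feasible for all limits, although the required order can be exponential in the inverse damping ratio. For one input and prescribed limits, the binding outputs decide the question when there are no ties and their unshared closed right-half-plane zeros are real. Exact criteria for prescribed limits remain open for ties, nonreal unstable zeros, and several inputs. We have not proved an upper bound on the number of integrators, and we make no claim about stability or tracking under a given nominal controller.
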